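\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dw}{\,\bar{d}\omega}
\newcommand{\ep}{\epsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Perfect prediction across gaps for non-stationary\\ Mat\'ern kernels with rough length scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the posterior variance of Gaussian process regression inside a gap in the data, for the non-stationary Mat\'ern kernel with spatially varying vertical and horizontal scales. In the stationary case this variance stays positive however many observations are made outside the gap. We show that it vanishes if the horizontal scale is \emph{rough}, meaning that it belongs to the Sobolev space $H^{\nu+d/2}$ on no ball. The field outside any closed convex set containing no line then determines the field inside. In one dimension, the past determines the whole future. The exponent $\nu+d/2$ is sharp, and roughness holds almost surely when the log length scale is itself a Mat\'ern field of smoothness $\nu$. For data filling the region $h<|x|<R$, we find the asymptotics of the variance at the origin, including the constant; its order is $(R^{-2/3}\log R)^{2\nu}$. We also prove that roughness makes both scale functions identifiable on a bounded domain, in every dimension.
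\end{abstract}

\section{Introduction}

Gaussian process regression (GPR) estimates a function on $\R^d$ from noisy values at points $x_1,\dots,x_N$ and attaches an error bar to the estimate \cite{RW}. For a prior with kernel $\cK$ and noise variance $\eta^2>0$, the error bar at $x$ comes from the posterior variance
\begin{equation}\label{eq:post}
\Sigma_N(x,x)=\cK(x,x)-\sum_{m,n=1}^N\cK(x,x_m)\big[(\mathbf K+\eta^2I_N)^{-1}\big]_{mn}\cK(x_n,x),
\end{equation}
where $\mathbf K$ is the kernel matrix. If the points become dense in an open set $U$, then \eqref{eq:post} decreases to the variance $V(x\mid U)$ of the field at $x$ given its exact values on $U$.

For the squared exponential kernel, whose sample paths are analytic, this limit is zero even far from $U$. This is one of the standard arguments for preferring a Mat\'ern kernel \cite{Stein}, for which $V(x\mid U)>0$ at every $x\notin\overline U$. A stationary Mat\'ern prior never becomes certain about a region where nothing was measured.

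Paciorek and Schervish \cite{PS} extended the Mat\'ern kernel to allow a vertical scale $w(x)$ and a horizontal scale $\sigma(x)$ that vary in space. Kielstra and Lindsey \cite{KL} gave a fast algorithm for applying the resulting kernel matrices. Their error bound requires no smoothness of $\sigma$, because they interpolate in the \emph{value} of $\sigma$, on which the kernel depends analytically. This raises a question about the model. A field that is only finitely differentiable in space is analytic in a hidden variable. Can an irregular scale function expose that analyticity, and so destroy the uncertainty in a gap?

We show that it can. Let $\nu$ be the Mat\'ern parameter, and call $\sigma$ \emph{rough} if it lies in $H^{\nu+d/2}$ on no ball. Such a function can be uniformly as close to a constant as we please, and it can be smoother than the sample paths. For rough $\sigma$ we prove the following.
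\begin{itemize}
\item The variance $V(x\mid U)$ is given by a formula that depends on $\sigma$ only through $\sigma(x)$. No scale function with the same value at $x$ gives a smaller variance (Theorem \ref{thm:formula}).
\item The field in a closed convex set with nonempty interior is determined by the field outside if and only if the set contains no line (Theorem \ref{thm:main}(a)). For $d=1$ and $\nu=\frac12$, an arbitrarily small change in the length scale thus turns the Ornstein--Uhlenbeck process into one whose past determines its future. The covariance still decays exponentially.
\item For fixed $h$, the variance at the origin given the field on $\{h<|x|<R\}$ is asymptotic to an explicit constant times $(R^{-2/3}\log R)^{2\nu}$ (Theorem \ref{thm:main}(b)).
\item Any change of $(w,\sigma)$ on a ball makes the law of the field on that ball singular with respect to the original law (Theorem \ref{thm:ident}).
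\end{itemize}

The closest work on this kernel concerns finite point sets or prediction inside the sampled region. Dunlop et al.\ \cite{DGST} prove strict positive definiteness, so finitely many observations never give zero variance at a new point. Osborne and Teckentrup \cite{OT} prove convergence rates for regression, and they report that they could not identify the native space of the kernel. Section \ref{sec:decomp} identifies it for rough $\sigma$. We know of no earlier study of the variance in a gap.

For \emph{stationary} fields, perfect prediction is a classical consequence of a small spectral density, going back to Kolmogorov, Wiener and Krein \cite{DM}. Ghosh and Lebowitz \cite{GL} obtain it on bounded sets from a spectral gap. Lachi\`eze-Rey \cite{LR} obtains it on bounded sets from a zero of infinite order, and on line-free convex cones from a spectral gap. In discrete time, Borichev, Kononova and Sodin \cite{BKS} find the logarithm of the prediction error, up to constant factors, for densities with a deep zero. They suggest potential theory with an external field as a route to sharper estimates, and we follow that route. None of these results applies directly here, since all the local spectral densities of our kernel are positive with power-law decay.

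Identifiability is also well understood in the stationary case. Variance and range cannot be separated on a bounded domain if $d\le3$ \cite{Zhang}, and they can if $d\ge5$ \cite{Anderes} or $d=4$ \cite{Pillai}. Bolin and Kirchner \cite{BK} treat non-stationary fields defined by elliptic equations with smooth coefficients. Our result shows that a rough scale removes the obstruction in low dimensions.

Our argument has three steps. First we treat the value of $\sigma$ as an independent variable and rearrange the Schoenberg representation used in \cite{KL}. This writes the kernel as a mixture of stationary layers, each with an essential zero in its spectral density. Second, an implicit function argument shows that when $\sigma$ is rough, observing the field is equivalent to observing every layer separately. Third, we solve the prediction problem for a single layer.

\subsection{Outline}

Section \ref{sec:prelim} fixes the kernel and the notion of roughness. Section \ref{sec:decomp} develops the decomposition into layers, and Section \ref{sec:var} uses it to analyze the variance in a gap. Section \ref{sec:ident} treats identifiability, and Section \ref{sec:ex} gives examples and shows that the exponent is sharp. Appendix \ref{app:gloss} lists notation. The lemmas are proved in Appendix \ref{app:lem}, and Theorems \ref{thm:main} and \ref{thm:ident} in Appendices \ref{app:main} and \ref{app:ident}.

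\section{Preliminaries}\label{sec:prelim}

Fix $d\ge1$ and $\nu>0$, and put $\beta=\nu+d/2$. Throughout, $w,\sigma:\R^d\to(0,\infty)$ are continuous. In the normalization of \cite{KL}, the non-stationary isotropic Mat\'ern kernel is
\begin{equation}\label{eq:K}
\cK(x,y)=w(x)w(y)\big(2\pi[\sigma^2(x)+\sigma^2(y)]\big)^{-d/2}\,
\varphi\left(\frac{|x-y|}{\sqrt{\sigma^2(x)+\sigma^2(y)}}\right),
\end{equation}
where the Mat\'ern function has the Schoenberg representation
\begin{equation}\label{eq:schoen}
\varphi(r)=\frac1{\Gamma(\nu)}\int_0^\infty\tau^{\nu-1}e^{-\tau}e^{-\nu r^2/(2\tau)}\,d\tau .
\end{equation}

We write $\hat f(\omega)=\int f(x)e^{-i\omega\cdot x}dx$ and $\dw=(2\pi)^{-d}d\omega$. We define $c_d$ by $\int f(|\omega|)\dw=c_d\int_0^\infty f(r)r^{d-1}dr$. The right half-plane is $\C_+$, and $B_R$ is the open ball of radius $R$ about the origin. All constants may depend on $d$ and $\nu$.

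Let $\cH_\cK$ be the native space (reproducing kernel Hilbert space) of $\cK$. For open $U$, the conditional variance is the squared distance from $\cK(\cdot,x)$ to the span of $\{\cK(\cdot,y):y\in U\}$. Equivalently,
\begin{equation}\label{eq:dual}
V(x\mid U)=\sup\{f(x)^2:\ \|f\|_{\cH_\cK}\le1,\ f=0\text{ on }U\}.
\end{equation}
To see that this is the limit of \eqref{eq:post} along a dense sequence in $U$, recall that $\Sigma_N(x,x)$ is the maximum of $f(x)^2$ subject to $\|f\|^2+\eta^{-2}\sum_{n\le N}f(x_n)^2\le1$. So it decreases in $N$ and is at least $V(x\mid U)$. A weak limit of maximizers is continuous and satisfies $\sum_nf(x_n)^2<\infty$, hence vanishes on $U$. This gives the reverse inequality in the limit.

Since $\beta>d/2$, the space $H^\beta(B)$ on a ball $B$ is a Banach algebra embedded in $C(\overline B)$. It is closed under composition with functions that are smooth near the range \cite{RS}. In particular, an element with no zero on $\overline B$ is invertible.

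\begin{defn}
A continuous function is \emph{rough} on an open set $U$ if it does not belong to $H^\beta(B)$ for any ball $B\subset U$.
\end{defn}

Roughness of $\sigma$ is equivalent to roughness of $\log\sigma$, and to roughness of
\[
s(x):=\frac{\sigma^2(x)}{2\nu}.
\]

\section{Decomposition of the kernel}\label{sec:decomp}

\subsection{Lifting in $\sigma$}

For $z,z'>0$, define
\[
\cL(x,z;y,z')=\big(4\pi\nu(z+z')\big)^{-d/2}\,\varphi\left(\frac{|x-y|}{\sqrt{2\nu(z+z')}}\right).
\]
This kernel does not involve the scale functions, and $\cK(x,y)=w(x)w(y)\,\cL(x,s(x);y,s(y))$. It is positive semidefinite by \eqref{eq:layers} below. Hence the native space of $\cK$, on $\R^d$ or on any subset, consists of the functions
\begin{equation}\label{eq:trace}
f(x)=w(x)F(x,s(x)),\qquad F\in\cH_\cL,
\end{equation}
and $\|f\|$ is the least norm of such an $F$ \cite[Chapter 5]{PR}.

\subsection{Stationary layers}

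Put $c_0=\nu^{-d/2}/\Gamma(\nu)$. By \eqref{eq:schoen}, the Fourier transform of $\cL$ in $x-y$ is
\begin{equation}\label{eq:Lhat}
c_0\int_0^\infty\tau^{\beta-1}e^{-\tau}e^{-(z+z')\tau|\omega|^2}d\tau=c_0\Gamma(\beta)\big(1+(z+z')|\omega|^2\big)^{-\beta}.
\end{equation}
Expansions of this kind, into plane waves with varying amplitudes, are used for simulation \cite{EA}. We group together the waves with the same amplitude profile by substituting $\lambda=\tau|\omega|^2$. Define
\[
S(\omega)=|\omega|^{-2\beta}e^{-1/|\omega|^2},\qquad Q(x)=\int S(\omega)e^{i\omega\cdot x}\dw,\qquad d\mu(\lambda)=c_0\lambda^{d/2-1}d\lambda ,
\]
so that $Q(0)=c_d\Gamma(\nu)/2$. The dilate $Q(\sqrt\lambda\,x)$ has spectral density $S_\lambda(\omega)=\lambda^\nu|\omega|^{-2\beta}e^{-\lambda/|\omega|^2}$. The substitution therefore gives
\begin{equation}\label{eq:layers}
\cL(x,z;y,z')=\int_0^\infty e^{-\lambda z}\,Q\big(\sqrt\lambda\,(x-y)\big)\,e^{-\lambda z'}\,d\mu(\lambda).
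\end{equation}
In each layer, the horizontal scale has become a vertical scale $e^{-\lambda s(x)}$. The native space $\cH_\lambda$ of a layer has norm $\|\phi\|_\lambda^2=\int|\hat\phi|^2/S_\lambda\dw$.

\begin{lem}\label{lem:space}
The space $\cH_\cL$ consists of the functions
\[
F(x,z)=\int_0^\infty e^{-\lambda z}\phi_\lambda(x)\,d\mu(\lambda),\qquad\text{with}\quad\|F\|^2=\int_0^\infty\|\phi_\lambda\|_\lambda^2\,d\mu(\lambda)<\infty .
\]
For each such $F$, the map $z\mapsto F(\cdot,z)$ is holomorphic from $\C_+$ to $H^\beta(\R^d)$. For open $U$, we have $F=0$ on $U\times\C_+$ if and only if $\phi_\lambda=0$ on $U$ for almost every $\lambda$.
\end{lem}

\noindent The proof is in Appendix \ref{app:lem}, as are the proofs of all later lemmas.

\subsection{Continuation from the graph of the scale function}

By \eqref{eq:trace}, the data see $F$ at only one value of $z$ for each $x$. But the zeros of $F$ in $z$ cannot follow a rough graph.

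\begin{lem}\label{lem:unique}
Let $s$ be rough on a ball $B$, and let $D\subset\C$ be a connected open set containing $s(B)$. If $z\mapsto G(\cdot,z)$ is holomorphic from $D$ to $H^\beta(B)$ and $G(x,s(x))=0$ for all $x\in B$, then $G=0$.
\end{lem}

Thus, if $\sigma$ is rough on $U$, the values of $f$ on $U$ determine almost every $\phi_\lambda$ on $U$. The native space of $\cK$ on $U$ is then isometric to the direct integral of the restrictions $\cH_\lambda|_U$.

\subsection{Summary}

Let $v(x\mid U)$ denote the conditional variance \eqref{eq:dual} for the stationary kernel $Q$.

\begin{thm}\label{thm:formula}
For every open $U\subset\R^d$ and every $x\in\R^d$,
\begin{equation}\label{eq:formula}
V(x\mid U)\ \ge\ w(x)^2\int_0^\infty e^{-2\lambda s(x)}\,v\big(\sqrt\lambda\,x\mid\sqrt\lambda\,U\big)\,d\mu(\lambda).
\end{equation}
Equality holds if $\sigma$ is rough on $U$.
\end{thm}

\begin{proof}
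By \eqref{eq:dual} and \eqref{eq:trace}, $V(x\mid U)$ is the supremum of $w(x)^2F(x,s(x))^2$ over $\|F\|\le1$ with $F(y,s(y))=0$ for $y\in U$. Requiring instead that $F=0$ on $U\times\C_+$ can only decrease the supremum. For rough $\sigma$ the two constraints are the same, by Lemma \ref{lem:unique}. By Lemma \ref{lem:space}, the second constraint acts on each layer separately. Projecting the vector $(e^{-\lambda s(x)}Q(\sqrt\lambda(\cdot-x)))_\lambda$ layer by layer gives the right side of \eqref{eq:formula}.
\end{proof}

\section{Variance analysis}\label{sec:var}

It remains to understand $v$. We proceed in three stages:
\begin{itemize}
\item[(1)] deciding when $v$ vanishes in a convex gap,
\item[(2)] bounding $v$ from above when the data extend to a finite distance, and
\item[(3)] proving a matching lower bound.
\end{itemize}

\subsection{Stage (1)}

\begin{lem}\label{lem:convex}
Let $A\subset\R^d$ be closed and convex. If $A$ contains no line, then $v(x\mid\R^d\setminus A)=0$ for all $x$. If $A$ contains a line, then $v(x\mid\R^d\setminus A)>0$ at every interior point of $A$.
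\end{lem}

\noindent For $d=1$ this follows from Krein's theorem, and for bounded $A$ from \cite[Corollary 2]{LR}. The second assertion is close to \cite[Proposition 2]{LR}. The cone theorem of \cite{LR} needs a spectral gap, which $S$ does not have. We replace the gap by a logarithmic integral along rays.

\subsection{Stage (2)}

\begin{defn}\label{def:par}
For $0<h<R$, let $U_{h,R}=\{h<|x|<R\}$ and $v(h,R)=v(0\mid U_{h,R})$. Set
\[
\omega_0=(2R)^{-1/3},\qquad T=\tfrac34(2R)^{2/3},\qquad\Lambda=\frac Rh,\qquad m_*=\frac T{\log\Lambda},
\]
so that $T=\frac34\omega_0^{-2}=\frac32R\omega_0$. Also set
\[
I(\Omega)=\int_{|\omega|>\Omega}|\omega|^{-2\beta}\dw=\frac{c_d}{2\nu}\,\Omega^{-2\nu}.
\]
\end{defn}

Informally, data out to radius $R$ reveal the moments of the field in the gap up to order $m_*$. These moments account for the frequencies below $m_*/h$, which leaves the variance $I(m_*/h)$. To extract the moments we use the following window.

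\begin{lem}\label{lem:window}
For each $\ep\in(0,1)$ there are $\delta,a>0$ such that, for all large $R$, there is $\chi\in C_c^\infty(B_R)$ with $\hat\chi\ge0$, $\chi(0)=1$, and
\begin{align}
\int|\hat\chi(\zeta-\omega)|^2S(\omega)\dw&\le e^{-2(1-\ep)T}\qquad(\zeta\in\C^d,\ |\zeta|\le\delta\omega_0),\label{eq:win1}\\
\int_{|\omega|>a\omega_0}\hat\chi(\omega)\dw&\le e^{-(1-\ep)T}.\label{eq:win2}
\end{align}
\end{lem}

\noindent The function $\hat\chi$ is built from factors of Kaiser--Bessel type, familiar from non-uniform FFTs \cite{BMK}. Their weights discretize a superposition formula of the Buyarov--Rakhmanov kind \cite{BR}.

\begin{lem}\label{lem:upper}
There are constants $C,\Lambda_0$ such that $v(h,R)\le Ch^{2\nu}$ whenever $\Lambda\ge\Lambda_0$. Moreover,
\[
v(h,R)\le(1+o(1))\,I(m_*/h)\qquad\text{as }\min(\Lambda,m_*)\to\infty,
\]
uniformly in $h$ and $R$.
\end{lem}

\subsection{Stage (3)}

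\begin{lem}\label{lem:lower}
For fixed $h>0$, we have $v(h,R)\ge(1-o(1))\,I(m_*/h)$ as $R\to\infty$.
\end{lem}

\noindent The proof uses a weighted Bernstein--Walsh inequality in the style of \cite{ST}. Its test functions are, on the Fourier side, the Jacobi basis for the fractional Laplacian in a ball \cite{DKK}.

\subsection{Combining the stages}

Inserting these lemmas into Theorem \ref{thm:formula} gives our main result.

\begin{thm}\label{thm:main}
Let $\cK$ be the kernel \eqref{eq:K}, with any $d\ge1$ and $\nu>0$.

\emph{(a)} Let $A\subset\R^d$ be closed and convex. If $A$ contains no line and $\sigma$ is rough on $\R^d\setminus A$, then
\[
V(x\mid\R^d\setminus A)=0\qquad\text{for all }x\in\R^d .
\]
If $A$ contains a line, this variance is positive at every interior point of $A$, for every $\sigma$.

\emph{(b)} Fix $h>0$. If $\sigma$ is rough on $\{|x|>h\}$, then as $R\to\infty$,
\begin{equation}\label{eq:rate}
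\frac{V(0\mid U_{h,R})}{\cK(0,0)}\ \sim\
\frac{\nu^{\nu/3}\,\Gamma(\frac d2+\frac\nu3)}{\Gamma(\frac d2)\,\Gamma(\nu+1)}
\left(\frac{4h\log(R/h)}{3\,\sigma(0)^{1/3}\,(2R)^{2/3}}\right)^{2\nu}.
\end{equation}
For every $\sigma$, rough or not, the left side is at least $1-o(1)$ times the right side.
\end{thm}

\noindent The proof is in Appendix \ref{app:main}. Taking $A$ to be a large ball shows that roughness is needed only near infinity. The kernel may be exactly stationary on an arbitrarily large region around the gap.

\section{Identifiability of the scale functions}\label{sec:ident}

The same mechanism has a consequence on bounded domains. For constant scales and $d\le3$, two fields with the same value of $w^2\sigma^{-2\beta}$ have equivalent laws on every ball \cite{Zhang}. In particular, replacing $(w,\sigma)$ by $(c^\beta w,c\sigma)$ cannot be detected with certainty. For rough $\sigma$, every change can be.

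\begin{thm}\label{thm:ident}
Let $\sigma$ be rough on a ball $B$, and let $(\tilde w,\tilde\sigma)$ be any other pair of positive continuous scale functions, with the same $\nu$. The laws of the two centered Gaussian fields on $B$ are mutually singular unless $\tilde w=w$ and $\tilde\sigma=\sigma$ throughout $B$.
\end{thm}

\noindent The proof is in Appendix \ref{app:ident}. In outline, high spatial frequencies determine $w^2\sigma^{-2\beta}$, as they do in the stationary case. Continuation to $z\to0$ then determines $w^2\sigma^{-d}$ as well.

\section{Examples and sharpness}\label{sec:ex}

\subsection{Prescribed scale functions}

A scale function that is uniformly in $H^\beta$ leaves every gap uncertain.

\begin{lem}\label{lem:smooth}
If $\sup_y\|s\|_{H^\beta(y+B_1)}<\infty$, then $V(x\mid U)>0$ whenever $x\notin\overline U$.
\end{lem}

For $\gamma>0$ and small $\ep>0$, consider
\[
\sigma^2(x)=1+\ep\sum_{n\ge1}2^{-\gamma n}\cos(2^nx_1),
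\]
where $x_1$ now denotes the first coordinate. If $\gamma>\beta$, then Lemma \ref{lem:smooth} applies. If $\gamma\le\beta$, take any nonzero $\theta\in C_c^\infty$. Uniformly for $|\xi|\le1$,
\[
\widehat{\theta\sigma^2}(2^ne_1+\xi)=\tfrac\ep2\,2^{-\gamma n}\big(\hat\theta(\xi)+o(1)\big).
\]
Since $\sum_n2^{2(\beta-\gamma)n}=\infty$, we get $\theta\sigma^2\notin H^\beta$, so $\sigma$ is rough. In this family, therefore, bounded gaps are perfectly predictable \emph{if and only if} $\gamma\le\nu+d/2$.

\subsection{Random scale functions}

In hierarchical and deep models \cite{PS,DGST}, the length scale is generated by another Gaussian process. Suppose that $\log\sigma$ is a stationary Mat\'ern field of smoothness $\nu'\le\nu+d/2$, for instance $\nu'=\nu$. Its native space $H^{\nu'+d/2}(B)$ has no Hilbert--Schmidt inclusion into $H^\beta(B)$. By Driscoll's zero--one law \cite{LB}, its paths almost surely lie outside $H^\beta(B)$. Using countably many balls, we conclude that $\sigma$ is almost surely rough on $\R^d$. Theorems \ref{thm:main} and \ref{thm:ident} then hold conditionally on $\sigma$.

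Three limitations should be kept in mind. We let $N\to\infty$ first and give no rate in $N$; since the reconstruction is an analytic continuation, we expect that rate to be very slow. For scale functions between our two classes, such as those with isolated singularities, we prove only the lower bounds. Finally, we have not treated matrix-valued length scales.

\appendix
\part*{Appendices}

\section{Glossary of notation}\label{app:gloss}

\begin{center}
\begin{tabular}{|c|l|}\hline
\textbf{Symbol}&\textbf{Meaning}\\\hline
$\beta$, $s$&$\nu+d/2$ and $\sigma^2/(2\nu)$\\\hline
$\cK$, $\cL$&Non-stationary kernel and its lift to $\R^d\times(0,\infty)$\\\hline
$Q$, $S$, $\mu$&Layer kernel, its spectral density, and the mixing measure in \eqref{eq:layers}\\\hline
$V$, $v$&Conditional variances for $\cK$ and $Q$\\\hline
$h$, $R$&Radius of the gap and outer radius of the data\\\hline
$\omega_0$, $T$, $\Lambda$, $m_*$, $I$&See Definition \ref{def:par}\\\hline
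\end{tabular}
\end{center}

\section{Proofs of the lemmas}\label{app:lem}

\begin{proof}[Proof of Lemma \ref{lem:space}]
The measurable families $(\phi_\lambda)$ with $\int\|\phi_\lambda\|_\lambda^2d\mu<\infty$ form a Hilbert space. By \eqref{eq:layers}, its elements $k_{x,z}=(e^{-\lambda z}Q(\sqrt\lambda(\cdot-x)))_\lambda$ have Gram kernel $\cL$, and $\langle\phi,k_{x,z}\rangle=F(x,z)$. So $\cH_\cL$ is the set of all such $F$, with the quotient norm.

Since $|\phi_\lambda(x)|^2\le Q(0)\|\phi_\lambda\|_\lambda^2$, the function $\lambda\mapsto\phi_\lambda(x)$ is in $L^2(\mu)$. Hence $F(x,\cdot)$ is holomorphic on $\C_+$. If it vanishes identically, then $\phi_\lambda(x)=0$ for almost every $\lambda$, by uniqueness of the Laplace transform. Applying this to a countable dense subset of $U$ proves the last assertion. The case $U=\R^d$ shows that $\phi\mapsto F$ is injective, which gives the formula for the norm.

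For fixed $z\in\C_+$, the vectors $k_{x,z}$ have Gram kernel $\cL(x,\Re z;y,\Re z)$. By \eqref{eq:Lhat}, its native space is $H^\beta(\R^d)$, with constants locally uniform in $z$. Thus $z\mapsto F(\cdot,z)$ is locally bounded in $H^\beta$. It is holomorphic when tested against point evaluations, which span a dense subspace of the dual. Therefore it is holomorphic.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:unique}]
Suppose $G\ne0$. Let $k\ge1$ be the least order of vanishing of $G(x,\cdot)$ at $s(x)$, over all $x\in B$. It is finite because $D$ is connected. Let it be attained at $x_0$. Then $G_1=\partial_z^{k-1}G$ vanishes at $(x,s(x))$ for every $x\in B$, and $G_1(x_0,\cdot)$ has a simple zero at $s(x_0)$.

Choose a closed disc in $D$, centered at $s(x_0)$, that contains no other zero of $G_1(x_0,\cdot)$. By Rouch\'e's theorem there is a ball $B'\subset B$ about $x_0$ such that, for $x\in\overline{B'}$, the function $G_1(x,\cdot)$ has exactly one zero inside the disc and none on its boundary. After shrinking $B'$, this zero is $s(x)$, since $s$ is continuous. Hence
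\[
s(x)=\frac1{2\pi i}\oint\zeta\,\frac{\partial_zG_1(x,\zeta)}{G_1(x,\zeta)}\,d\zeta,\qquad x\in B'.
\]
The integrand is a continuous function of $\zeta$ with values in the Banach algebra $H^\beta(B')$. So $s\in H^\beta(B')$, contradicting roughness.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:convex}]
We use a classical fact about Hardy spaces \cite[Chapter II]{Garnett}. If $g$ is a nonzero function in $L^1(\R)$ or $L^2(\R)$ whose inverse Fourier transform is supported in a half-line, then $\log|g|$ is locally integrable.

Suppose that $A$ contains no line, and let $\phi\in\cH_1$ vanish outside $A$. We must show that $\phi=0$. Note that $\hat\phi\in L^1\cap L^2$. The recession cone of $A$ is pointed. So there are a spherical cap $\Theta$, which we may center at $e_1$, and a number $b$ such that $\theta\cdot x\ge b$ for all $\theta\in\Theta$ and $x\in A$. For $d=1$, the cap is a single point with counting measure. Given a measurable $E\subset\Theta$, put
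\[
g(r)=r^{d-1}\int_E\hat\phi(r\theta)\,d\theta,\qquad r\in\R .
\]
Then $g\in L^1(\R)$. Let $u\in C_c^\infty(-\infty,b)$. The integral $\int g(r)\hat u(-r)\,dr$ depends continuously on $\phi\in L^2$. If $\phi$ is replaced by $\phi1_{B_n}$, the integral is a multiple of $\int_E\int_{B_n}\phi(x)u^{(d-1)}(\theta\cdot x)\,dx\,d\theta=0$. Letting $n\to\infty$ shows that the inverse transform of $g$ is supported in $[b,\infty)$.

Write $\rho(r)=r^{d-1}S(re_1)$. By Cauchy--Schwarz, $\int_0^1|g|^2/\rho<\infty$. Since $\log|g|^2\le|g|^2/\rho+\log\rho$ and $\int_0^1\log\rho=-\infty$, we must have $g=0$. As $E$ is arbitrary, $\hat\phi=0$ almost everywhere on the cone over $\Theta$. For almost every $\omega'\in\R^{d-1}$, the $L^2$ function $r\mapsto\hat\phi(r,\omega')$ therefore vanishes for large $r$. Its inverse transform is supported in $[b,\infty)$, so it vanishes identically. Thus $\phi=0$.

If $A$ contains a line, say in direction $e_1$, then $A+\R e_1=A$. Take $\phi(y)=\phi_1(y_1)\phi_2(y')$, where $\hat\phi_1$ is smooth and supported in $1\le|\omega_1|\le2$, and $\phi_2\in C_c^\infty(\R^{d-1})$. Then $\phi\in\cH_1$. Given an interior point $x$ of $A$, the factors can be chosen so that $\phi$ is supported in $A$ and $\phi(x)\ne0$.
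\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:window}]
For a partition $1=a_0<\dots<a_J=a$, put
\[
\gamma_j=\frac32\int_{a_j}^{a_{j+1}}t^{-4}dt,\qquad\Phi(p)=\sum_{j<J}\gamma_j\Big|\Re\sqrt{a_j^2-p\cdot p}\Big|\quad(p\in\C^d),
\]
where $p\cdot p$ is bilinear. Then $\sum_j\gamma_j<\frac12$. For real $p$ we have $\Phi(p)\le\Phi(0)\le\frac32\int_1^\infty t^{-3}dt=\frac34$, and
\begin{equation}\label{eq:Phi}
\Phi(p)\le\frac32\int_{|p|}^\infty t^{-4}\sqrt{t^2-|p|^2}\,dt=\frac1{2|p|^2}.
\end{equation}
Fix a partition with $\Phi(0)>\frac34(1-\frac\ep4)$. Fix also the Fourier transform $b$ of a function in $C_c^\infty(B_1)$, with $b\ge0$ on $\R^d$ and $b(0)=2$. Choose $\delta\in(0,1)$ so small that $b(p)\ge1$ and $\Phi(p)\ge\frac34(1-\frac\ep4)$ for real $|p|\le\delta$, and so that
\begin{equation}\label{eq:Phi2}
\Phi(p+\zeta)\le\Phi(p)+\tfrac{3\ep}{16}\qquad(p\in\R^d,\ \zeta\in\C^d,\ |\zeta|\le\delta).
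\end{equation}
For bounded $p$, \eqref{eq:Phi2} follows from continuity. For large $p$, the number $a_j^2-(p+\zeta)\cdot(p+\zeta)$ has real part at most $-|p|^2/2$ and imaginary part $O(\delta|p|)$, so its square root has real part $O(\delta)$.

With $k=\omega_0^{-2}=\frac43T$, define the entire functions
\[
W(p)=\prod_{j<J}\cosh^2\Big(\tfrac12k\gamma_j\sqrt{a_j^2-p\cdot p}\Big),\qquad
\hat\chi(\omega)=Z^{-1}\,W(\omega/\omega_0)\,b(\omega/\omega_0),
\]
where $Z$ is chosen to make $\chi(0)=1$. We have $|W|\le e^{k\Phi}$ everywhere and $W\ge0$ on $\R^d$. Also $|\Re\sqrt{a_j^2-p\cdot p}|\le a_j+|\Im p|$. By the Paley--Wiener theorem, $\chi$ is smooth and supported within radius $2R\sum_j\gamma_j+\omega_0^{-1}$, which is less than $R$ for large $R$.

In the remaining estimates, constants depend on $\ep$. For real $|p|\le\delta$ we have $W\ge4^{-J}e^{k\Phi}$, so $Z\ge c\,\omega_0^de^{(1-\ep/4)T}$. For real $|p|>a$ we have $W\le1$, and \eqref{eq:win2} follows. Next, $b$ is bounded on $\{|\Im p|\le1\}$, so by \eqref{eq:Phi2} the left side of \eqref{eq:win1} is at most
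\[
CZ^{-2}e^{\ep T/2}\int\exp\big(2k\Phi(\omega/\omega_0)-|\omega|^{-2}\big)\,|\omega|^{-2\beta}\dw .
\]
The exponent is nonpositive by \eqref{eq:Phi}. For $|\omega|\le\omega_0/2$ it is at most $-\frac12|\omega|^{-2}$, because $\Phi\le\frac34$. Hence the integral is $O(\omega_0^{-2\nu})$. Powers of $\omega_0^{-1}$ are polynomial in $T$, so \eqref{eq:win1} holds for large $R$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:upper}]
Let $\phi\in\cH_1$ have norm at most one and vanish on $U_{h,R}$. Fix an integer $n>\nu$ and put $\Lambda_0=3n+2$. If $\Lambda\ge\Lambda_0$ and $|x|\le h$, then the points $x+3jhe_1$ with $1\le j\le n$ lie in $U_{h,R}$. Thus $\phi(x)$ equals an $n$-th finite difference of $\phi$, and
\begin{equation}\label{eq:crude}
\phi(x)^2\le\int|1-e^{3ih\,\omega\cdot e_1}|^{2n}|\omega|^{-2\beta}\dw=Ch^{2\nu}.
\end{equation}
This proves the first assertion.

Now fix $\ep\in(0,\frac13)$ and let $\min(\Lambda,m_*)\to\infty$, so that $T,R\to\infty$. Constants may depend on $\ep$. Take $\chi$ from Lemma \ref{lem:window} and put
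\[
\psi=\chi\phi,\qquad m=\lfloor(1-3\ep)m_*\rfloor,\qquad\Omega=(1-\ep)m/h .
\]
Then $\psi$ is supported in $\overline{B_h}$ and $\phi(0)=\int\hat\psi\dw$. Since $|\chi|\le1$, \eqref{eq:crude} gives $\|\psi\|_{L^1}\le Ch^{d+\nu}$. We will also use
\begin{equation}\label{eq:sizes}
\Omega\le T\Lambda=e^{o(T)},\qquad\Omega/\omega_0\ge c\,\Lambda/\log\Lambda\to\infty .
\end{equation}

\emph{Moments.} We have $\hat\psi(\zeta)=\int\hat\chi(\zeta-\omega)\hat\phi(\omega)\dw$. By \eqref{eq:win1}, $|\hat\psi(\zeta)|\le e^{-(1-\ep)T}$ for complex $|\zeta|\le\delta\omega_0$. For a unit vector $\theta$ and $j\le m$, Cauchy's estimate gives
\[
\Big|\int\psi(x)\,(\theta\cdot x/h)^j\,dx\Big|\le j!\,(\delta\omega_0h)^{-j}e^{-(1-\ep)T}\le\Lambda^je^{-(1-\ep)T}\le e^{-2\ep T}.
\]
In the middle step we used $m/(\delta\omega_0)\le3R/(2\delta\log\Lambda)\le R$.

\emph{Low frequencies.} Let $\omega=r\theta$ with $0\le r\le\Omega$. Choose $u>0$ with $(1-\ep)\sinh u<u$. The function $t\mapsto e^{-irht}$ is bounded by $e^{(1-\ep)m\sinh u}$ on the Bernstein ellipse of parameter $e^u$. By \cite[Theorem 8.2]{Tref}, its Chebyshev series truncated at degree $m$ has error at most $Ce^{-cm}$ on $[-1,1]$. The Chebyshev coefficients have modulus at most $2$, and the monomial coefficients of the $j$-th Chebyshev polynomial have absolute sum at most $3^j$. Substituting $t=\theta\cdot x/h$, we obtain
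\[
|\hat\psi(\omega)|\le3^{m+1}e^{-2\ep T}+Ch^{d+\nu}e^{-cm}.
\]
Since $m=o(T)$ and $m\to\infty$, \eqref{eq:sizes} gives $\int_{|\omega|\le\Omega}|\hat\psi|\dw=o(\Omega^{-\nu})$.

\emph{High frequencies.} The measure $\hat\chi\dw$ is a probability measure. By \eqref{eq:win2} and Cauchy--Schwarz,
\begin{align*}
\int_{|\omega|>\Omega}|\hat\psi|\dw&\le\int_{|\omega|>\Omega-a\omega_0}|\hat\phi|\dw+e^{-(1-\ep)T}\int|\hat\phi|\dw\\
&\le I(\Omega-a\omega_0)^{1/2}+e^{-(1-\ep)T}Q(0)^{1/2}.
\end{align*}
By \eqref{eq:sizes}, the two parts together give $\phi(0)^2\le(1+o(1))I(\Omega)$. Finally, $I(\Omega)/I(m_*/h)$ tends to $[(1-\ep)(1-3\ep)]^{-2\nu}$, and $\ep$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
The variance $v(h,R)$ is the infimum of $\cE^2=\int|\hat\xi|^2S\dw$ over real measures $\xi=\delta_0-\sum_ib_i\delta_{y_i}$ with finitely many $y_i\in U_{h,R}$. Averaging $\xi$ over the orthogonal group does not increase $\cE$. After averaging, $\hat\xi(\omega)=Y(|\omega|)$, where $Y$ is even, entire, real on $\R$, and $|Y(z)|\le C_\xi e^{R|\Im z|}$. We bound $\cE$ from below. Apart from $C_\xi$, all constants and $o(1)$ terms are independent of $\xi$.

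\emph{Size of $\hat\xi$ near the origin.} We claim that
\begin{equation}\label{eq:BW}
\int_{|\omega|\le1}|\hat\xi|^2\dw\le CRe^{2T}\cE^2 .
\end{equation}
Fix an integer $n\ge\nu+\frac12$. Put $R'=R+n$ and $r_0=(2R')^{-1/3}$, and define
\[
Y_1(z)=Y(z)\Big(\frac{\sin z}z\Big)^n,\qquad Y_2(z)=\int_{-1/R}^{1/R}Y_1(z+u)^2\,du .
\]
Since $\cE^2=c_d\int_0^\infty Y^2r^{-2\nu-1}e^{-1/r^2}dr$, we have $\int_\R Y_1^2e^{-1/r^2}dr\le C\cE^2$. For real $|r|\ge r_0$ and $|u|\le1/R$, we have $(r+u)^{-2}\le r^{-2}+C$. Therefore
\[
0\le Y_2(r)\le C\cE^2e^{1/r^2}\qquad(r\in\R,\ |r|\ge r_0).
\]
On the plane slit along these two rays, consider the holomorphic function
\[
G(z)=\frac{1-(1-z^2/r_0^2)^{3/2}}{2z^2}.
\]
On both sides of the slits, $\Re G(r)=1/(2r^2)$. At infinity, $\Re G(z)=R'|\Im z|+O(1/|z|)$. Thus $Y_2e^{-2G}$ is bounded on the slit plane, with boundary values of modulus at most $C\cE^2$. By the Phragm\'en--Lindel\"of principle, the same bound holds throughout.

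On the real axis, $\Re G\le\frac34r_0^{-2}=T+o(1)$, because $1-(1-t)^{3/2}\le\frac32t$ on $[0,1]$. Hence $Y_2\le Ce^{2T}\cE^2$ on $\R$. Covering $[0,1]$ by $O(R)$ intervals of length $2/R$ proves \eqref{eq:BW}.

\emph{A test function in the gap.} Put $\alpha=\nu+d$ and $n_j=\alpha+2j$ for $j\ge0$, and define
\[
\hat\psi_j(\omega)=|\omega|^{-\alpha}J_{n_j}(h|\omega|).
\]
This function is integrable and extends to an entire function of exponential type $h$. So $\psi_j$ is continuous and supported in $\overline{B_h}$. Standard Bessel integrals \cite{DLMF} give
\[
\int\hat\psi_j\hat\psi_l\,|\omega|^{2\beta}\dw=c_d\int_0^\infty J_{n_j}(r)J_{n_l}(r)\frac{dr}r=\frac{c_d\,\delta_{jl}}{2n_j}
\]
and
\[
\psi_j(0)=c_dh^\nu\,\frac{\Gamma(\frac{n_j-\nu}2)}{2^{\nu+1}\Gamma(\frac{n_j+\nu}2+1)}\sim c_dh^\nu n_j^{-\nu-1}.
\]
Fix $\ep>0$ and let $m=(1+\ep)m_*$. Among real combinations $\psi$ of the $\psi_j$ with $m\le n_j\le m^2$ and $\int|\hat\psi|^2|\omega|^{2\beta}\dw=1$, take the one that maximizes $\psi(0)$. By orthogonality,
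\begin{equation}\label{eq:psi0}
\psi(0)^2=\sum_{m\le n_j\le m^2}\frac{2n_j}{c_d}\,\psi_j(0)^2\sim I(m/h).
\end{equation}
The combination has at most $m^2$ terms, with coefficients $O(m)$. The bound $|J_q(t)|\le(t/2)^q/\Gamma(q+1)\le(et/2q)^q$ then gives
\begin{equation}\label{eq:psismall}
|\hat\psi(\omega)|\le Cm^3\Big(\frac{eh|\omega|}{2m}\Big)^{m-\alpha}\qquad\text{for }|\omega|\le\frac m{2h}.
\end{equation}

\emph{Pairing.} Since $\psi$ vanishes on $U_{h,R}$, we have $\psi(0)=\int\psi\,d\xi=\int\hat\xi\hat\psi\dw$. Split this integral at $|\omega|=r_1:=\omega_0\log R$.

For $|\omega|\le r_1$, note that $r_1/m=R^{-1+o(1)}$. So \eqref{eq:psismall} gives $|\hat\psi|\le e^{-(1+\ep-o(1))T}$. By \eqref{eq:BW}, this region contributes $o(\cE)$.

The remaining region contributes at most $\cE\,(\int_{|\omega|>r_1}|\hat\psi|^2/S\dw)^{1/2}$. For $r_1<|\omega|\le m/(2h)$ we have $1/S\le e^{o(m)}$, since $r_1^{-2}=O(T/\log^2R)$. There \eqref{eq:psismall} gives $|\hat\psi|\le Cm^3(e/4)^{m-\alpha}$, so this part of the integral is $o(1)$. For $|\omega|>m/(2h)$ we have $1/S=(1+o(1))|\omega|^{2\beta}$, so this part is at most $1+o(1)$.

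Altogether $\psi(0)\le(1+o(1))\cE$. By \eqref{eq:psi0}, $v(h,R)\ge(1-o(1))(1+\ep)^{-2\nu}I(m_*/h)$, and $\ep$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
Since $\beta>d/2$, the hypothesis implies that multiplication by $s$ is bounded on $H^\beta(\R^d)$ \cite{Str}. Call its norm $M$. For $\delta>0$, let $P$ be the Fourier multiplier with symbol $p(\omega)=\min(|\omega|^2,\delta)$. Given $g\in H^\beta$, define
\[
\hat\phi_\lambda(\omega)=\frac{\hat g(\omega)\,1_{\{p(\omega)\le\lambda\le2p(\omega)\}}}{c_0\lambda^{d/2-1}\,p(\omega)}.
\]
The corresponding $F$ satisfies $\|F\|^2\le C\int|\hat g|^2(|\omega|^2/p)^\beta\dw<\infty$, and $F(\cdot,z)=\int_1^2e^{-\tau zP}g\,d\tau$. Expanding the exponential gives
\[
F(\cdot,s(\cdot))=g+\sum_{j\ge1}q_j\,s^jP^jg,\qquad|q_j|\le2^j/j!\,.
\]
The sum is an operator on $H^\beta$ of norm at most $e^{2M\delta}-1$, which is less than one for small $\delta$. So $g\mapsto F(\cdot,s(\cdot))$ maps $H^\beta$ onto itself, and $wH^\beta\subset\cH_\cK$ by \eqref{eq:trace}. Now use $w$ times a bump function at $x$ in \eqref{eq:dual}.
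\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Part (a) follows from Theorem \ref{thm:formula} and Lemma \ref{lem:convex}, applied to each dilate $\sqrt\lambda A$.

For (b), replacing $(h,R)$ by $(\sqrt\lambda h,\sqrt\lambda R)$ leaves $\Lambda$ unchanged and multiplies $m_*$ by $\lambda^{1/3}$. It therefore multiplies $I(m_*/h)$ by $\lambda^{\nu/3}$. By Lemmas \ref{lem:upper} and \ref{lem:lower}, for each $\lambda>0$,
\[
\frac{v(\sqrt\lambda h,\sqrt\lambda R)}{I(m_*/h)}\longrightarrow\lambda^{\nu/3}\qquad(R\to\infty).
\]
For large $R$, this ratio is at most $C\lambda^{\nu/3}$ for all $\lambda$. Indeed, the second assertion of Lemma \ref{lem:upper} gives this when $\lambda^{1/3}m_*$ exceeds a fixed constant, and the first assertion gives it otherwise.

By \eqref{eq:layers}, $\cK(0,0)=w(0)^2Q(0)\int e^{-2\lambda s(0)}d\mu$. By dominated convergence, the right side of \eqref{eq:formula} divided by $\cK(0,0)$ is asymptotic to
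\[
\frac{I(m_*/h)}{Q(0)}\cdot\frac{\int\lambda^{\nu/3}e^{-2\lambda s(0)}d\mu}{\int e^{-2\lambda s(0)}d\mu}
=\frac{(h/m_*)^{2\nu}}{\Gamma(\nu+1)}\cdot\frac{\Gamma(\frac d2+\frac\nu3)}{\Gamma(\frac d2)}\Big(\frac\nu{\sigma^2(0)}\Big)^{\nu/3}.
\]
This is the right side of \eqref{eq:rate}. Both assertions now follow from Theorem \ref{thm:formula}.
\end{proof}

\section{Proof of Theorem \ref{thm:ident}}\label{app:ident}

\begin{proof}
Suppose that the laws are not mutually singular. By the Feldman--H\'ajek theorem \cite[Chapter III]{IR}, the two native spaces on $B$ are the same set $\cH$, with equivalent norms, and the two dual inner products differ by a Hilbert--Schmidt operator. Write $\|\cdot\|$ and $\|\cdot\|_\sim$ for the dual norms. Then, for real or complex functionals,
\begin{equation}\label{eq:FH}
\ell_n\to0\text{ weakly}\quad\Longrightarrow\quad\|\ell_n\|_\sim^2-\|\ell_n\|^2\to0 .
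\end{equation}
Fix $x_0\in B$. We show that the scale functions agree at $x_0$.

\emph{Step 1: relating the two lifts.} Each $f\in\cH$ can be written on $B$ as
\[
f=w\,F(\cdot,s)=\tilde w\,\tilde F(\cdot,\tilde s),\qquad F,\tilde F\in\cH_\cL .
\]
By Lemma \ref{lem:unique}, $f$ determines $F$ on $B\times\C_+$. Choose $g>0$ on $\overline B$ with $\hat g\in C_c^\infty(\R^d\setminus\{0\})$; a nonzero even $\hat g\ge0$ supported at low enough frequencies will do. Let $q$ be the Laplace transform of a nonzero, nonnegative function in $C_c^\infty(0,\infty)$. Then $\tilde F_j(x,z)=g(x)z^jq(z)$ lies in $\cH_\cL$ for $j=0,1$. Let $F_0,F_1$ represent the same two elements of $\cH$ in the first model, and put
\[
\Psi=\frac{F_1}{F_0},\qquad M=\frac{F_0}{g\,q(\Psi)}.
\]
On the graph $z=s(x)$ we have $F_0>0$, $\Psi=\tilde s$ and $M=\tilde w/w$.

Choose a small disc $D$ about $s(x_0)$, and then a small ball $B'$ about $x_0$ with $s(B')\subset D$. We may arrange that $F_0$ has no zero on $\overline{B'}\times D$, and that $\Psi$ maps this set into a closed disc in $\C_+$ on which $q\ne0$. Then $\Psi$ is holomorphic from $D$ to $H^\beta(B')$. Integrating over a slightly larger circle in $\C_+$ gives
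\[
\tilde F(\cdot,\Psi(\cdot,z))=\frac1{2\pi i}\oint\frac{\tilde F(\cdot,\zeta)}{\zeta-\Psi(\cdot,z)}\,d\zeta .
\]
So this composition is also holomorphic into $H^\beta(B')$, and likewise so is $M$. The difference $F-M\tilde F(\cdot,\Psi)$ vanishes on the graph. By Lemma \ref{lem:unique},
\begin{equation}\label{eq:comp}
F(x,z)=M(x,z)\,\tilde F(x,\Psi(x,z))\qquad\text{on }B'\times D
\end{equation}
for every $f$ and every choice of $\tilde F$. For real $z$, both $M$ and $\Psi$ are positive.

For $x\in B$ and $z>0$, define $\ell_{x,z}(f)=F(x,z)$. In either model $\cH$ is a quotient of $\cH_\cL$, so the dual norm of a functional equals the norm of its pullback to $\cH_\cL$. In the second model, \eqref{eq:comp} gives that pullback.

\emph{Step 2: high spatial frequencies.} If $u\in H^\beta(\R^d)$ has compact support in $B'$, then $|\hat u(\omega)|\le C(1+|\omega|)^{-\beta}\|u\|_{H^\beta}$. By density of smooth functions, $n^\beta\hat u(ne_1)\to0$. Also, for $n\ge2$,
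\[
E_n(u,\lambda):=n^{2\beta}\int|\hat u(\omega+ne_1)|^2S_\lambda(\omega)\dw\le C(1+\lambda^\nu)\|u\|_{H^\beta}^2 .
\]
For $|\omega|<1$ this uses the pointwise bound and $\int S_\lambda\dw=Q(0)$. For $|\omega|\ge1$ it uses $n\le|\omega|(1+|\omega+ne_1|)$. Moreover $E_n(u,\lambda)\to\lambda^\nu\|u\|_{L^2}^2$. This is clear for smooth $u$ and follows in general by density.

Fix a real $\theta\in C_c^\infty(B')$, real $z_1,z_2\in D$, and $b_1,b_2\in\R$. The functionals
\[
\ell_n=n^\beta\sum_{j=1}^2b_j\int\theta(x)e^{-in\,x\cdot e_1}\,\ell_{x,z_j}\,dx
\]
tend weakly to zero, because $\theta F(\cdot,z_j)\in H^\beta$. Write $M_j=M(\cdot,z_j)$ and $\Psi_j=\Psi(\cdot,z_j)$. By \eqref{eq:comp} and Lemma \ref{lem:space},
\[
\|\ell_n\|_\sim^2=\int E_n(u_\lambda,\lambda)\,d\mu(\lambda),\qquad u_\lambda=\theta\sum_jb_jM_je^{-\lambda\Psi_j}.
\]
Cauchy's formula gives $\|u_\lambda\|_{H^\beta}\le Ce^{-c\lambda}$. By dominated convergence,
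\[
\|\ell_n\|_\sim^2\longrightarrow c_0\Gamma(\beta)\int\theta^2\sum_{j,l}b_jb_l\,\frac{M_jM_l}{(\Psi_j+\Psi_l)^\beta}\,dx .
\]
The same computation applies to $\|\ell_n\|^2$, with $M_j=1$ and $\Psi_j=z_j$. By \eqref{eq:FH} the two limits agree. Since $\theta,b_1,b_2$ are arbitrary, we obtain at $x=x_0$, which we now omit from the notation,
\[
\frac{M(z_1)M(z_2)}{(\Psi(z_1)+\Psi(z_2))^\beta}=\frac1{(z_1+z_2)^\beta}.
\]
Taking $z_1=z_2$ gives $M(z)=(\Psi(z)/z)^{\beta/2}$. Substituting this back gives
\[
\cosh\Big(\tfrac12\log\frac{\Psi(z_1)}{\Psi(z_2)}\Big)=\cosh\Big(\tfrac12\log\frac{z_1}{z_2}\Big).
\]
So $\log z\mapsto\log\Psi(z)$ is an isometry on an interval. Hence $\Psi(z)=cz$ or $\Psi(z)=c/z$ for some $c>0$.

\emph{Step 3: small scales.} In both cases $\Psi$ and $M$ extend holomorphically to $\C_+$, and $\Psi$ maps $\C_+$ to itself. Therefore \eqref{eq:comp} holds at $x_0$ for every $z>0$. Since $\cL(x,z;x,z)=(8\pi\nu z)^{-d/2}$, the functional $\ell_z=(8\pi\nu z)^{d/4}\ell_{x_0,z}$ satisfies
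\[
\|\ell_z\|^2=1,\qquad\|\ell_z\|_\sim^2=M(z)^2\big(\Psi(z)/z\big)^{-d/2}=\big(\Psi(z)/z\big)^\nu .
\]
As $z\downarrow0$, the functions $z^{d/4}e^{-\lambda z}$ tend weakly to zero in $L^2(\mu)$, so $\ell_z\to0$ weakly. By \eqref{eq:FH}, $\Psi(z)/z\to1$. This forces $\Psi(z)=z$ and $M=1$. Evaluating at $z=s(x_0)$ gives $\tilde s(x_0)=s(x_0)$ and $\tilde w(x_0)=w(x_0)$.
\end{proof}

\end{document}
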